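# Consistency of L^p regression in Banach spaces: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Salzo's consistency theorem for regularized L^p regression, 1 < p < +∞, with real outputs having a finite p-th moment. The feature map is bounded, and the feature space is separable and reflexive with a dual of nontrivial type. The excess risk bound, for totally convex regularizers vanishing at 0, is obtained by reflecting the estimator about the regularized solution. Both criteria for weak consistency come from one argument that uses only the growth of the regularizer. They require, necessarily, that the regression function can be approximated by admissible features.

## 1. Nonparametric regression in L^p

Fix $p\in\,]1,+\infty[$. Let $(X,Y)$ be a random pair in $\mathcal X\times\mathbb R$ with $M=\mathsf E|Y|^p<+\infty$, and let $(X_i,Y_i)_{i\ge1}$ be independent copies of it. We write $\mathsf E_n$ for the average over the first $n$ copies, $\mathsf P^*$ for outer probability, and $p^*$ for the exponent conjugate to $p$. The risk of a measurable $f\colon\mathcal X\to\mathbb R$ is
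$$R(f)=\mathsf E|Y-f(X)|^p ,$$
and the task is to recover its minimizer from the sample.

Salzo [8] states a consistency theorem in three parts for this problem (Theorem 5 below). His route passes through the Xu–Roach inequalities [11], metric projections and Pythagorean inequalities. Sprung [10] has since simplified the proof of the Xu–Roach inequalities. The companion paper of Combettes, Salzo and Villa [4] bases the statistical analysis on representer and sensitivity theorems.

None of these results is used here. Two observations do most of the work.

- The reflection $2v-u$ of $u$ about $v$ cannot have less than the minimal risk. Hence a bound on a second difference is already a bound on the excess risk.
- Each of the two consistency criteria of [8] implies $\rho_n^p/n^{1/m}\to0$, where $\rho_n$ is an a priori radius for the estimator and $m$ is defined in Section 4. This single condition suffices.

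## 2. Two scalar inequalities

Set $s=\min\{2,p\}$ and $c_p=\max\{2,p(p-1)\}$.

**Lemma 1.** *For all real $a,b$,*
$$|a+b|^p+|a-b|^p-2|a|^p\le c_p|b|^s(|a|+|b|)^{p-s}. \tag{1}$$
*For every $\theta>0$ there is $c>0$ such that, for all real $a,b$,*
$$|a-b|^p\le\theta(|a|^p+|b|^p)+c\Big(|a|^p+|b|^p-2\Big|\frac{a+b}2\Big|^p\Big). \tag{2}$$

*Proof.* If $p\ge2$, (1) is Taylor's formula. If $p\le2$, the function $x\mapsto x^{p/2}$ is concave and subadditive, so $|a+b|^p+|a-b|^p\le2(a^2+b^2)^{p/2}\le2|a|^p+2|b|^p$.

In (2) we may assume $|a|^p+|b|^p=1$. The last bracket is nonnegative. By strict convexity it is bounded away from zero on the compact set where $|a-b|^p\ge\theta$. ∎

## 3. The p-regression function

The next result is the classical uniform convexity argument.

**Theorem 2.** *The risk has a minimizer $f_*\in L^p(\mathcal X,P_{\mathcal X})$, and $R(f_k)\to\inf R$ implies $\|f_k-f_*\|_p\to0$.*

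*Proof.* The risk is finite exactly on $L^p$ and is continuous there. Integrating (2) with $a=Y-f(X)$ and $b=Y-g(X)$ gives
$$\|f-g\|_p^p\le\theta\big(R(f)+R(g)\big)+c\big(R(f)+R(g)-2\inf R\big).$$
Since $\theta$ is arbitrary, all minimizing sequences are Cauchy and have the same limit. ∎

## 4. Feature maps and empirical means

From now on $\mathcal F$ is a separable reflexive real Banach space whose dual has type $q^*\in\,]1,2]$ with constant $T\ge1$. This means that, for independent uniform signs $\sigma_i$ and all finite families in $\mathcal F^*$,
$$\mathsf E\Big\|\sum_i\sigma_iu_i^*\Big\|^{q^*}\le T^{q^*}\sum_i\|u_i^*\|^{q^*}.$$
Put $m=\max\{p,q\}$. Since $m^*\le q^*$, the same inequality holds with $m^*$ in place of $q^*$.

The feature map $\Lambda\colon\mathcal X\to\mathcal F^*$ is measurable, and $\kappa=\sup_x\|\Lambda(x)\|<+\infty$. It defines the operator $A\colon\mathcal F\to L^p$, $Au(x)=\langle u,\Lambda(x)\rangle$, which we assume to be nonzero. Let $B(t)$ be the closed ball of radius $t$ about $0$ in $\mathcal F$, and set
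$$F(u)=R(Au),\qquad F_n(u)=\mathsf E_n|Y-Au(X)|^p .$$

The following lemma combines symmetrization, the comparison principle of Ledoux and Talagrand [6, Theorem 4.12], and type. This scheme is standard (see [1]), and we prove what we need.

**Lemma 3.** *Let $t\ge0$. Let $\varphi(x,y,\xi)$ be measurable, zero at $\xi=0$, and $L(x,y)$-Lipschitz in $\xi\in[-\kappa t,\kappa t]$, where $L(X,Y)\in L^{p^*}$. Then $\Delta=\sup_{w\in B(t)}(\mathsf E-\mathsf E_n)\varphi(X,Y,Aw(X))$ satisfies*
$$\|\Delta\|_{m^*}\le2\kappa Tt\,\|L\|_{p^*}\,n^{-1/m}.$$

*Proof.* All suprema below are over $w\in B(t)$. They are measurable by separability, and nonnegative because $w=0$ is allowed. Put $\varphi_i(w)=\varphi(X_i,Y_i,Aw(X_i))$ and $\ell_i(w)=L(X_i,Y_i)Aw(X_i)$, and define $\varphi_i'$ from an independent copy of the sample. By Jensen's inequality and the symmetry of $\varphi_i'-\varphi_i$,
$$n\|\Delta\|_{m^*}\le\Big\|\sup\sum_i\sigma_i(\varphi_i'-\varphi_i)\Big\|_{m^*}\le2\Big\|\sup\sum_i\sigma_i\varphi_i\Big\|_{m^*}.$$

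We replace each $\varphi_i$ by $\ell_i$, one at a time. Fix the sample and all signs but $\sigma_i$, and let $b$ be the sum of the other terms. Put $S_\pm=\sup(b\pm\varphi_i)$ and $U_\pm=\sup(b\pm\ell_i)$. From $|\varphi_i|\le|\ell_i|$ and $\varphi_i(w)-\varphi_i(w')\le|\ell_i(w)-\ell_i(w')|$ we get
$$\max S_\pm\le\max U_\pm,\qquad S_++S_-\le U_++U_- .$$
As $x\mapsto x^{m^*}$ is convex and increasing on $\mathbb R_+$, it follows that $S_+^{m^*}+S_-^{m^*}\le U_+^{m^*}+U_-^{m^*}$. So the replacement does not decrease the norm.

After $n$ replacements the supremum is $t\|\sum_i\sigma_iL(X_i,Y_i)\Lambda(X_i)\|$. By type, its $L^{m^*}$ norm is at most $\kappa Tt\,n^{1/m^*}\|L\|_{m^*}$. Finally, $m^*\le p^*$. ∎

For $v\in\mathcal F$, put
$$\Delta_n(v,t)=\sup_{w\in B(t)}\big[(F-F_n)(v+w)-(F-F_n)(v)\big].$$
Apply the lemma to $\varphi=|y-Av(x)-\xi|^p-|y-Av(x)|^p$, with $L=p(|y-Av(x)|+\kappa t)^{p-1}$. This gives
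$$\|\Delta_n(v,t)\|_{m^*}\le2\kappa pTt\,\big(F(v)^{1/p}+\kappa t\big)^{p-1}n^{-1/m}. \tag{3}$$

## 5. The problem of consistency

Let $G\colon\mathcal F\to[0,+\infty]$ be proper, convex and lower semicontinuous. For $\lambda>0$ put $J=F+\lambda G$ and $J_n=F_n+\lambda G$. The estimators are exact or approximate minimizers of $J_n$.

We first convert distances into excess risks. For $v\in\mathcal F$ and $\delta\ge0$, set $e(v)=F(v)-\inf F$ and
$$V_p(v)=\|A\|^{-1}F(v)^{\frac1p-\frac1{\max\{2,p\}}}\,e(v)^{\frac1{\max\{2,p\}}},$$
$$\Phi_v(\delta)=\|A\|^p\big(\delta+V_p(v)\big)^s\big(\delta+\|A\|^{-1}F(v)^{1/p}\big)^{p-s}.$$

**Theorem 4 (Reflection).** *For all $u,v\in\mathcal F$, we have $F(u)-\inf F\le c_p\Phi_v(\|u-v\|)$.*

*Proof.* Put $x=\|A\|\|u-v\|$, $y=\|A\|V_p(v)$ and $N=x+F(v)^{1/p}$. Integrate (1) with $a=Y-Av(X)$ and $b=A(v-u)(X)$. The inequalities of Hölder and Minkowski give
$$F(u)+F(2v-u)-2F(v)\le c_px^sN^{p-s}.$$
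Since $F(2v-u)\ge\inf F$,
$$F(u)-\inf F\le2e(v)+c_px^sN^{p-s}.$$
From $e(v)\le F(v)$ we get $e(v)^{1/p}\le\min\{y,N\}$, so $e(v)\le y^sN^{p-s}$. Conclude with $2\le c_p$ and $x^s+y^s\le(x+y)^s$. ∎

We use the notation of [4]. With $G'$ the one-sided directional derivative, the moduli of total convexity are
$$\psi(v,t)=\inf\{G(u)-G(v)-G'(v;u-v)\mid u\in\operatorname{dom}G,\ \|u-v\|=t\},$$
$$\psi_\rho(t)=\inf\{\psi(v,t)\mid v\in B(\rho)\cap\operatorname{dom}G\}.$$
Write $\phi^\natural(a)=\sup\{t\ge0\mid\phi(t)\le a\}$ and $\hat\phi(t)=\phi(t)/t$, with $\hat\phi(0)=0$. Consider the hypothesis

**(H)** $G(0)=0$, and $G$ is totally convex on bounded sets, that is, $\psi_\rho(t)>0$ for all $\rho,t>0$.

Under (H), put $\rho_\lambda=\psi_0^\natural((M+1)/\lambda)$. Since $G'(0;\cdot)\ge0$, we have $G(u)\ge\psi_0(\|u\|)$, and therefore
$$\lambda G(u)\le M+1\quad\Longrightarrow\quad\|u\|\le\rho_\lambda. \tag{4}$$
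Convexity along rays gives $\psi_0(t)\ge t\psi_0(1)$ for $t\ge1$. Hence $\rho_\lambda$ is finite, and $\lambda\rho_\lambda$ stays bounded as $\lambda\to0$. In particular $G$ is coercive, so $J$ and $J_n$ have minimizers $u_\lambda$ and $u_{n,\lambda}$. From $J(u_\lambda)\le J(0)=M$ we obtain
$$F(u_\lambda)\le M,\qquad\|u_\lambda\|\le\rho_\lambda. \tag{5}$$

**Theorem 5 (Consistency).** *Let $\mathcal F$, $\Lambda$ and $G$ be as above.*

**(i)** *Assume (H), and let $\lambda>0$, $\tau>1$, $n\ge1$. Then*
$$\mathsf P^*\Big[F(u_{n,\lambda})-\inf F>C_p\,\Phi_{u_\lambda}\big((\hat\psi_{\rho_\lambda})^\natural(\alpha)\big)\Big]\le\frac1\tau$$
*for each of the following two choices:*
$$\text{(a)}\quad C_p=c_p,\qquad\alpha=2\kappa pT\tau^{1/m^*}\frac{\|Y\|_p^{p-1}}{\lambda n^{1/m}};$$
$$\text{(b)}\quad C_p=7^pc_p,\qquad\alpha=\kappa pT\tau^{1/m^*}\frac{(\kappa\rho_\lambda+\|Y\|_p)^{p-1}}{\lambda n^{1/m}}.$$

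*Next, suppose that $\inf F(\operatorname{dom}G)=\inf R$. Let $0<\lambda_n\to0$ and $0\le\varepsilon_n\to0$, and let $u_n$ minimize $F_n+\lambda_nG$ to within $\varepsilon_n$. Then $\|Au_n-f_*\|_p\to0$ in $\mathsf P^*$-probability in each of the following cases.*

**(ii)** *(H) holds and, for every $K>1$,*
$$(\hat\psi_{\rho_{\lambda_n}})^\natural\Big(K\frac{\rho_{\lambda_n}^{p-1}}{\lambda_nn^{1/m}}\Big)\to0 .$$

**(iii)** *$G=\eta\|\cdot\|^r+H$, where $\eta>0$, $r>1$ and $H\ge0$ is proper, convex and lower semicontinuous, and $\lambda_n^{p/r}n^{1/m}\to+\infty$.*

**Relation to the statement in [8].** The slides leave several conventions implicit.

- We take $\kappa$ to be the uniform bound on $\Lambda$. Separability, reflexivity and $G(0)=0$ are taken from [4].
- The condition $\inf F(\operatorname{dom}G)=\inf R$ is necessary for the convergence, because $u_n\in\operatorname{dom}G$.
- The constants $C_p$ and $D_p$ of [8] depend on Xu–Roach constants that are left unspecified there. Ours are explicit, with $D_p=1$.
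- In (iii), [8] assumes that $\mathcal F$ is uniformly convex of power type $q$. This implies reflexivity and type $q^*$ for $\mathcal F^*$ [7, §1.e], which is all we use.
- The value of $\alpha$ printed in [8] is (b). Choice (a) implies (b) whenever $(\kappa\rho_\lambda+\|Y\|_p)^{p-1}\ge2\|Y\|_p^{p-1}$. For real-valued $G$ this covers all small $\lambda$, since $\rho_\lambda\to+\infty$ by (4). Section 6 proves (b) for every $\lambda$.

*Proof of (i)(a).* Put $v=u_\lambda$, $w=u_{n,\lambda}-v$ and
$$h=p|Av(X)-Y|^{p-1}\operatorname{sign}(Av(X)-Y).$$
By (5), $\|h\|_{p^*}\le p\|Y\|_p^{p-1}$. Let $\Delta$ be the supremum in Lemma 3 for $\varphi=h\xi$ and $t=1$. By Markov's inequality, $\Delta\le\lambda\alpha$ with probability at least $1-1/\tau$.

Since $v$ minimizes $J$, we have $\mathsf E[h\,Aw(X)]+\lambda G'(v;w)=J'(v;w)\ge0$. Using the convexity of $F_n$ and $v\in B(\rho_\lambda)$,
$$0\ge J_n(v+w)-J_n(v)\ge\mathsf E_n[h\,Aw(X)]+\lambda G'(v;w)+\lambda\psi_{\rho_\lambda}(\|w\|)\ge\lambda\psi_{\rho_\lambda}(\|w\|)-\Delta\|w\|.$$
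So $\Delta\le\lambda\alpha$ implies $\|w\|\le(\hat\psi_{\rho_\lambda})^\natural(\alpha)$. Now apply Theorem 4. ∎

*Proof of (ii) and (iii).* In both cases there are radii $\rho_n$ such that
$$\lambda_nG(u)\le M+1\ \Longrightarrow\ \|u\|\le\rho_n,\qquad\text{and}\qquad\rho_n^p/n^{1/m}\to0. \tag{6}$$

In case (iii), take $\rho_n=((M+1)/(\eta\lambda_n))^{1/r}$.

In case (ii), take $\rho_n=\rho_{\lambda_n}$ and put $b_n=\rho_n^{p-1}/(\lambda_nn^{1/m})$. If $\operatorname{dom}G=\{0\}$, then $\rho_n=0$. Otherwise fix $t>0$ with $\psi_0(t)<+\infty$. For each $K>1$, the hypothesis gives $Kb_n<\hat\psi_{\rho_n}(t)\le\hat\psi_0(t)$ for large $n$. Thus $b_n\to0$, and $\rho_n^p/n^{1/m}=\lambda_n\rho_nb_n\to0$.

Now let $\gamma\in\,]0,1/2]$ and choose $v\in\operatorname{dom}G$ with $F(v)\le\inf R+\gamma$. By (3) and (6), $\Delta_n(0,\rho_n)\to0$ in probability. Together with the law of large numbers for $F_n(v)$ and $F_n(0)$, this shows that, with probability tending to one,
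$$F_n(v)+\lambda_nG(v)+\varepsilon_n\le\inf R+2\gamma\qquad\text{and}\qquad\sup_{B(\rho_n)}(F-F_n)\le\gamma .$$
On this event,
$$F_n(u_n)+\lambda_nG(u_n)\le\inf R+2\gamma\le M+1 .$$
Hence $u_n\in B(\rho_n)$, and $F(u_n)\le F_n(u_n)+\gamma\le\inf R+3\gamma$. Since $\gamma$ is arbitrary, Theorem 2 completes the proof. ∎

**Remarks.**

1. For an $\varepsilon$-minimizer of $J_n$, replace the leading $0$ by $\varepsilon$ in the proof of (i)(a). The bound then holds with $\sup\{t\ge0\mid\psi_{\rho_\lambda}(t)\le\alpha t+\varepsilon/\lambda\}$ as the argument of $\Phi_{u_\lambda}$.
2. Part (iii) is not a special case of (ii). For $p=2$ and the squared norm of a Hilbert space, (ii) asks for $\lambda_n^3n\to+\infty$, whereas (iii) asks only for $\lambda_n^2n\to+\infty$.
3. The displayed chain in the proof of (i)(a) is the usual stability argument, written with directional derivatives. See [3] for Hilbert spaces with unbounded outputs, and [4, 5] for Banach spaces. Combining a norm bound with a uniform deviation bound is also classical; see [1], and [9] for a recent Banach space framework based on norm control.
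4. The comparison principle is scalar. The present proof does not address the vector-valued outputs of [4].

## 6. The constant in (i)(b)

Symmetrization costs a factor 2, which does not appear in (b). This section removes it and is not used elsewhere.

Let $\alpha$ be as in (b), and write $\rho=\rho_\lambda$, $u=u_{n,\lambda}$ and $\delta=(\hat\psi_\rho)^\natural(\alpha)$. We may assume $\delta<+\infty$ and $\operatorname{dom}G\ne\{0\}$, so that $\rho>0$ by (4). By Theorem 4 and $\Phi_v(7\delta)\le7^p\Phi_v(\delta)$, it suffices to prove
$$\mathsf P^*[\|u-u_\lambda\|>7\delta]\le1/\tau .$$
By the definition of $\delta$, if $z\in B(\rho)$, $\|w\|>\delta$ and $z,z+w\in\operatorname{dom}G$, then
$$\lambda G(z+w)>\lambda G(z)+\lambda G'(z;w)+\lambda\alpha\|w\|. \tag{7}$$
Since $F$ is convex, (7) also holds with $J$ in place of $\lambda G$.

**Case $3\delta<\rho$.** We use the familiar fact that doubling the distance quadruples a modulus of uniform convexity (cf. [12, §3.5]). Fix $t\in\,]\delta,\rho/3[$. By (3), (5) and Markov's inequality, $\Delta_n(u_\lambda,2t)\le4\lambda\alpha t$ with probability at least $1-1/\tau$. Suppose that this holds and that $\|u-u_\lambda\|\ge2t$.

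Let $w$ have norm $t$ and the direction of $u-u_\lambda$, and put $z=u_\lambda+w$. By convexity $J_n(z+w)\le J_n(u_\lambda)$. Hence
$$J(z+w)\le J(u_\lambda)+4\lambda\alpha t,\qquad J(z)\le J(u_\lambda)+2\lambda\alpha t. \tag{8}$$
We claim that $z\in B(\rho)$. This is clear if $\|u_\lambda\|\le2t$. Otherwise (7), applied from $u_\lambda$ to $0$, gives $M=J(0)>J(u_\lambda)+2\lambda\alpha t\ge J(z)$, and (4) applies.

Now use (7) at $z$ in the directions $\pm w$, and at $u_\lambda$ in the direction $w$. Since $J'(z;w)+J'(z;-w)\ge0$ and $J'(u_\lambda;w)\ge0$,
$$J(z+w)-J(u_\lambda)=\big[J(z+w)+J(u_\lambda)-2J(z)\big]+2\big[J(z)-J(u_\lambda)\big]>4\lambda\alpha t .$$
This contradicts (8). Thus $\mathsf P^*[\|u-u_\lambda\|\ge2t]\le1/\tau$. Letting $t\downarrow\delta$ gives $\mathsf P^*[\|u-u_\lambda\|>2\delta]\le1/\tau$.

**Case $\rho\le3\delta$.** Here $2\rho+\delta\le7\delta$, so it suffices to show $\mathsf P^*[\|u\|>\rho+\delta]\le1/\tau$. Suppose that $d=\|u\|-\rho>\delta$, and put $z=\rho u/\|u\|$.

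By (4) and the continuity of $G$ on the open segment $]0,u[$, we have $\lambda G(z)\ge M$. Since $G(0)=0$, convexity gives $\lambda G'(z;u-z)\ge dM/\rho$. Then (7) and the minimality of $u$ yield
$$d\,(M/\rho+\lambda\alpha)<\lambda G(u)-\lambda G(z)\le F_n(z)-F_n(u)\le d\,\mathsf E_nW,$$
where $W=\min\{p\kappa|Y|^{p-1},|Y|^p/\rho\}$. The last inequality holds because each loss is convex and nonnegative along the ray through $u$. Its rate of decrease beyond $z$ is therefore at most its initial rate, and at most its average rate between $0$ and $z$. As $\mathsf EW\le M/\rho$, we obtain $\mathsf E_nW-\mathsf EW>\lambda\alpha$.

We bound the probability of this event by a one-sided variant of the von Bahr–Esseen inequality [2]. Let $g(x)=\max\{x,0\}^{m^*}$. Since $m^*\le2$, we have $g(x+y)\le g(x)+g'(x)y+y^{m^*}$ for $y\ge0$. Hence
$$\mathsf Eg(x-\mathsf EW+W)\le g(x-\mathsf EW)+g'(x-\mathsf EW)\,\mathsf EW+\mathsf EW^{m^*}\le g(x)+\mathsf EW^{m^*}.$$
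By induction, $\mathsf Eg\big(n(\mathsf E_nW-\mathsf EW)\big)\le n\,\mathsf EW^{m^*}$. Finally, $\|W\|_{m^*}\le p\kappa\|Y\|_p^{p-1}$ and $T\ge1$, so
$$\mathsf P[\mathsf E_nW-\mathsf EW>\lambda\alpha]\le\frac{n\,\mathsf EW^{m^*}}{(n\lambda\alpha)^{m^*}}\le\frac1\tau .\qquad∎$$

## References

1. P. L. Bartlett and S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results, *Journal of Machine Learning Research*, Vol. 3, pp. 463–482, 2002.
2. B. von Bahr and C.-G. Esseen, Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2, *Annals of Mathematical Statistics*, Vol. 36, pp. 299–303, 1965.
3. A. Christmann and I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, *Bernoulli*, Vol. 13, No. 3, pp. 799–819, 2007.
4. P. L. Combettes, S. Salzo and S. Villa, Regularized learning schemes in feature Banach spaces, *Analysis and Applications*, Vol. 16, No. 1, pp. 1–54, 2018. arXiv:1410.6847.
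5. D. K. Joseph and M. P. Rajan, Convergence analysis of statistical inverse problems on reproducing kernel Banach spaces, arXiv:2608.16404, 2026.
6. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
7. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
8. S. Salzo, Nonparametric regression in Orlicz spaces?, slides, Convegno Italo-Francese, Sestri Levante, September 2014.
9. M. Schölpple, F. Liu and I. Steinwart, Self-regularized learning methods, arXiv:2603.17160, 2026.
10. B. Sprung, Upper and lower bounds for the Bregman divergence, *Journal of Inequalities and Applications*, Article 4, 2019.
11. Z. B. Xu and G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *Journal of Mathematical Analysis and Applications*, Vol. 157, No. 1, pp. 189–210, 1991.
12. C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
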